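\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A note on the optimal $(2,2)$-block in block-diagonal preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a saddle-point matrix with zero $(2,2)$-block, the block-diagonal preconditioner formed from the $(1,1)$-block and the Schur complement makes GMRES terminate within three iterations. Southworth and Olivier showed that no such bound holds when the $(2,2)$-block is nonzero, and asked whether another operator should replace the Schur complement. This note answers the question for termination in exact arithmetic. For every nonsingular complex $2\times2$ block matrix with nonsingular $(1,1)$-block, there is a replacement for which GMRES terminates within seven iterations, and seven cannot be lowered. For almost all matrices with block sizes $n>m\geq6$, the optimal count is exactly six. The replacement is complex in general, but for almost all real matrices of these sizes an explicit real one is optimal. For real symmetric matrices with positive definite $(1,1)$-block and definite Schur complement, requiring the replacement to be positive definite raises the optimal worst-case count to $\Theta(\log m)$.
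\end{abstract}

\section{Block-diagonal preconditioners with a free block}\label{sec:intro}

We study linear systems
\[
A\mathbf{x}=\mathbf{b},\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
A_{11}\in\mathbb{C}^{n\times n},\quad A_{22}\in\mathbb{C}^{m\times m}.
\]
Throughout, $A$ and $A_{11}$ are nonsingular, and hence so is the Schur complement $S_{22}:=A_{22}-A_{21}A_{11}^{-1}A_{12}$. For a nonsingular $X\in\mathbb{C}^{m\times m}$, define the preconditioner
\[
D_X:=\begin{bmatrix}A_{11}&\mathbf{0}\\\mathbf{0}&X\end{bmatrix}.
\]
Let $\mu(A,X)$ be the degree of the minimal polynomial of $D_X^{-1}A$. In exact arithmetic, this is the number of iterations that preconditioned GMRES needs to terminate for the worst right-hand side. The same is true of MINRES when $A$ is real symmetric and $D_X$ is symmetric positive definite (SPD). Our subject is the optimal count
\[
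\mu(A):=\min\{\mu(A,X): X\in\mathbb{C}^{m\times m}\text{ nonsingular}\}.
\]

Block elimination describes the preconditioned operator for any $X$. Set
\begin{equation}\label{eq:defs}
\begin{gathered}
B:=A_{11}^{-1}A_{12},\qquad C:=S_{22}^{-1}A_{21},\qquad K:=-CB=I-S_{22}^{-1}A_{22},\\
M:=I+K-S_{22}^{-1}X,\qquad Q(t):=t^2I-tM+K.
\end{gathered}
\end{equation}
Since $X=S_{22}Q(1)$, choosing $X$ amounts to choosing any $M$ for which $Q(1)$ is nonsingular. The partial multiplicities of $Q$ at $t_0$ are the positive exponents of $t-t_0$ in its Smith form. The largest is the order of the pole of $Q^{-1}$ at $t_0$.

\begin{proposition}[Jordan structure for arbitrary $X$]\label{prop:red}
The matrix $I-(D_X^{-1}A)^{-1}$ is similar to
$Z:=\left[\begin{smallmatrix}\mathbf{0}&B\\C&M\end{smallmatrix}\right]$, so $\mu(A,X)$ is the degree of the minimal polynomial of $Z$. Moreover, $\det(tI-Z)=t^{n-m}\det Q(t)$ and
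\begin{equation}\label{eq:res}
(tI-Z)^{-1}=\begin{bmatrix}t^{-1}\bigl(I+BQ(t)^{-1}C\bigr)&BQ(t)^{-1}\\Q(t)^{-1}C&tQ(t)^{-1}\end{bmatrix}.
\end{equation}
The Jordan block sizes of $D_X^{-1}A$ at an eigenvalue $\lambda\neq1$ are the partial multiplicities of $Q$ at $t=1-1/\lambda$.
\end{proposition}
\begin{proof}
With $U=\left[\begin{smallmatrix}I&B\\\mathbf{0}&I\end{smallmatrix}\right]$ we have
$A=\diag(A_{11},S_{22})\left[\begin{smallmatrix}I&\mathbf{0}\\C&I\end{smallmatrix}\right]U$, which gives $U(I-A^{-1}D_X)U^{-1}=Z$. Elimination reduces $tI-Z$ to $\diag(tI,t^{-1}Q(t))$ by factors that are analytic and invertible for $t\neq0$. The remaining claims follow.
\end{proof}

The identity $\lambda^2S_{22}Q(1-1/\lambda)=\lambda(\lambda-1)X-\lambda A_{22}+S_{22}$ connects this description with the known results, which we collect next.

\begin{proposition}[The standard choices of $X$]\label{prop:known}\leavevmode
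\begin{enumerate}
\item If $A_{22}=\mathbf{0}$, then $\mu(A,\pm S_{22})\leq3$ \cite{MGW,Ipsen,SO}.
\item Let $X$ be $S_{22}$, $-S_{22}$, or (if nonsingular) $A_{22}$, $-A_{22}$. Apart from $\pm1$, the eigenvalues of $D_X^{-1}A$ are, respectively, the roots of
\[
\lambda^2-(\widetilde\lambda+1)\lambda+1,\quad
\lambda^2+(\widetilde\lambda-1)\lambda-1,\quad
\widetilde\lambda(\lambda^2-2\lambda)+1,\quad
\widetilde\lambda\lambda^2-1,
\]
where $\widetilde\lambda$ runs over the eigenvalues of $S_{22}^{-1}A_{22}$ \cite[Theorem 2.1]{SO}.
\end{enumerate}
\end{proposition}

The second item is the main theorem of Southworth and Olivier, and is the work closest to ours. It shows that none of the four standard choices terminates in a bounded number of iterations. They leave open whether the Schur complement is optimal in some sense, or whether a different $(2,2)$-block is \cite[Section 2.1]{SO}.

Related work mostly analyzes a prescribed $X$ or changes the form of the preconditioner. Approximate Schur complements are treated in \cite{SdS}, and block Jacobi in \cite{SSR}. For symmetric $A$ with $A_{11}$ and $-A_{22}$ SPD, the choice $X=-S_{22}$ confines the spectrum to two fixed intervals (see, for example, \cite{PKV}), which bounds the convergence rate but not the termination count. An SPD preconditioner that leaves two eigenvalues is given in \cite{PP}, but it is not block diagonal. On the algebraic side, our problem is related to factoring a matrix into matrices with minimal polynomials of low degree; see \cite{dSP} for two quadratic factors. The one deep result that we use is an existence theorem of Crawley-Boevey and Shaw \cite{CBS} for matrices in prescribed similarity classes with product $I$.

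Section~\ref{sec:opt} determines the largest possible value of $\mu(A)$. Examples, including an explicit formula for $X$, are in Section~\ref{sec:disc}, and the proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:sym} treats the SPD preconditioners required by MINRES.

\section{Optimal block-diagonal preconditioning}\label{sec:opt}

For the standard choices, each eigenvalue of $S_{22}^{-1}A_{22}$ contributes its own pair of eigenvalues to the preconditioned operator. The following theorem shows that a suitable $X$ merges all of these into at most five values different from $1$.

\begin{theorem}[Optimal iteration counts]\label{thm:main}
Let $A$ and $A_{11}$ be nonsingular complex matrices. Then:
\begin{enumerate}
\item $\mu(A)\leq7$.
\item $\mu(A)\leq6$ if $\rank(A_{21}A_{11}^{-1}A_{12})=\min\{\rank A_{12},\rank A_{21}\}$.
\item $\mu(A)\leq5$ if $A_{12}$ and $A_{21}$ are square and nonsingular.
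\end{enumerate}
All three bounds are attained. There is a real $A$ with $\mu(A)=7$. For almost all real or complex $A$, and for some SPD $A$, we have $\mu(A)=6$ when $n>m\geq6$, and $\mu(A)=5$ when $n=m\geq6$.
\end{theorem}

No diagonalizability is assumed. The rank condition in item 2 holds for every Hermitian $A$ with $A_{11}$ definite.

\subsection{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that the unbounded counts in \cite{SO} come from the choice of $X$ and not from the block-diagonal form. The first example identifies what the standard choices have in common.

\begin{example}[Commuting blocks]\label{ex:primes}
Let $n\geq m$, let $\Lambda$ be the diagonal matrix of the first $m$ primes, and set
\[
A=\begin{bmatrix}I&B\\B^T&I+\Lambda^2\end{bmatrix},\qquad
B=\begin{bmatrix}\Lambda\\\mathbf{0}\end{bmatrix}\in\mathbb{R}^{n\times m}.
\]
Then $A$ is SPD, $S_{22}=I$ and $K=-\Lambda^2$. Suppose that $S_{22}^{-1}X$ commutes with $K$, as it does for all four standard choices. Then $M$ is diagonal, so each diagonal entry of $K$ is a product of two roots of $\det Q$. The roots therefore generate a multiplicative group of rank at least $m$, and $\mu(A,X)\geq m$.
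\end{example}

For most matrices, a good noncommuting block can be written down directly. The construction uses the reversal of a Krylov basis, a device familiar from the study of products of two involutions \cite{Dj}.

\begin{example}[An explicit block]\label{ex:explicit}
Suppose that $v,Kv,\dots,K^{m-1}v$ is a basis for some vector $v$, and define $W$ by $WK^jv=K^{m-1-j}v$ for $0\leq j<m$. Then $W^2=I$. The matrix $WK$ reverses $v,\dots,K^{m-2}v$, so it is annihilated by $(t^2-1)(t-c)$, where $c$ is the scalar by which it acts modulo their span. For $s\notin\{0,\pm1,c\}$, the matrix
\[
X=S_{22}(I-sW)(I-s^{-1}WK)
\]
is nonsingular, and $Q(t)=(tI-sW)(tI-s^{-1}WK)$. By \eqref{eq:res}, the polynomial $t(t^2-s^2)(t^2-s^{-2})(t-c/s)$ annihilates $Z$, so $\mu(A,X)\leq6$. If $A$ is real, then $v$, $s$ and $X$ can be taken real. By Theorem~\ref{thm:main}, this $X$ is optimal for almost all $A$ with $n>m\geq6$.
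\end{example}

Applying Example~\ref{ex:explicit} separately to the cyclic summands of a general $K$ produces a new eigenvalue $c/s$ for each summand. Most of the proof of Theorem~\ref{thm:main} is devoted to avoiding this.

\subsection{Proofs}\label{sec:proofs}

Four lemmas lead to the upper bounds, and a fifth to the lower bounds. We say that a square matrix $K$ \emph{admits} a scalar polynomial $\pi$ if, for some $M$, the matrix $\pi(t)(t^2I-tM+K)^{-1}$ is a polynomial in $t$. This property is preserved by similarity, by direct sums, and by replacing $\pi$ with a multiple.

\begin{lemma}[Products and quotients]\label{lem:prod}
Let $K=FG$, where $\varphi(F)=\psi(G)=\mathbf{0}$ for polynomials $\varphi,\psi$. Then $K$ admits $\varphi\psi$. If $\varphi=(t-a_1)(t-a_2)$ with $a_1a_2\neq0$, then the map induced by $K$ on the quotient by any subspace of $\ker(K-a_1a_2I)$ also admits $\varphi\psi$.
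\end{lemma}
\begin{proof}
Take $M=F+G$. Then $Q(t)=(tI-F)(tI-G)$, which proves the first claim. If $Kw=a_1a_2w$, then $Gw=a_1a_2F^{-1}w=(a_1+a_2)w-Fw$, so $Mw=(a_1+a_2)w$. The subspace is thus invariant under both $K$ and $M$. In an adapted basis $Q$ is block triangular, and the inverse of its quotient block is a diagonal block of $Q^{-1}$.
\end{proof}

\begin{lemma}[Nilpotent matrices]\label{lem:nil}
A nilpotent matrix admits $t\varphi(t)\psi(t)$ for any monic quadratics $\varphi,\psi$ with $\varphi(0)\psi(0)\neq0$.
\end{lemma}
\begin{proof}
Let $P_\varphi,P_\psi$ be the companion matrices, written with zero $(1,1)$-entry, and let $a$ be a root of $\varphi$. Let $F_k$ and $G_k$ be the leading $k\times k$ submatrices of
\[
[a]\oplus P_\varphi\oplus P_\varphi\oplus\cdots
\qquad\text{and}\qquad P_\psi\oplus P_\psi\oplus\cdots.
\]
For each $k$, one of them consists of complete blocks, and the other of complete blocks followed by $[0]$. Hence $F_kG_k$ has rank $k-1$, and it admits $t\varphi\psi$ by Lemma~\ref{lem:prod}. It is also block triangular with diagonal blocks $F_{k-1}G_{k-1}$ and $[0]$, so it is nilpotent by induction. It is therefore similar to the nilpotent Jordan block of size $k$. Now take direct sums.
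\end{proof}

To state the result of \cite{CBS}, we need some notation. A \emph{list} is a sequence $(\xi_1,k_1),\dots,(\xi_w,k_w)$ of nonzero complex numbers $\xi_l$, not necessarily distinct, with integer weights $k_1\geq\dots\geq k_w\geq1$. It represents the similarity class whose nonconstant invariant factors are
\[
\prod_{l:\,k_l\geq i}(z-\xi_l),\qquad 1\leq i\leq k_1.
\]
Every nonsingular class has a list. For $Y$ in the class, $\prod_{l\leq j}(Y-\xi_lI)$ has rank $\sum_{l>j}k_l$.

Fix three lists $(a_i,f_i)$, $(b_j,g_j)$, $(\xi_l,k_l)$ with the same total weight $N$, and put $\alpha=(f,g,k)$. Consider triples $\beta=(f',g',k')$ of integer vectors, with the same lengths as $f,g,k$ and with a common entry sum $N(\beta)$. The \emph{coordinates} of $\beta$ are $N(\beta)$ and the proper tail sums of $f'$, $g'$ and $k'$. Write $\beta>0$ if $\beta\neq0$ and its coordinates are nonnegative. For $\gamma=(f'',g'',k'')$, define
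\begin{gather*}
\langle\beta,\gamma\rangle:=N(\beta)N(\gamma)-f'\cdot f''-g'\cdot g''-k'\cdot k'',\\
p(\beta):=1+\tfrac12\langle\beta,\beta\rangle,\qquad
\chi(\beta):=\prod_ia_i^{f'_i}\prod_jb_j^{g'_j}\prod_l\xi_l^{-k'_l}.
\end{gather*}
The integer $\langle\beta,\beta\rangle$ is even. The coordinates are indexed by the vertices of a star graph with three arms, and $-\frac12\langle\beta,\beta\rangle$ is the quadratic form of that graph used in \cite{CBS}. Applied to the first two classes and the inverse of the third, \cite[Theorem 1.1]{CBS} gives the following.

\begin{quote}\itshape
Suppose that $\alpha$ is a positive root of the graph, that $\chi(\alpha)=1$, and that $p(\alpha)>\sum_ip(\beta_i)$ whenever $\alpha$ is a sum of two or more positive roots $\beta_i$ with $\chi(\beta_i)=1$. Then there are $F$ and $G$ in the first two classes such that $FG$ lies in the third.
\end{quote}

We need only two facts about roots, both part of their definition. Positive roots satisfy $\beta>0$. A vector $\alpha$ with all coordinates positive, and with $\langle\alpha,\gamma\rangle\geq0$ for every $\gamma>0$, lies in the fundamental region and is a positive root.

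\begin{lemma}[A sufficient condition]\label{lem:crit}
Suppose that $f_1+g_1+k_1\leq N$ and $\chi(\alpha)=1$. Suppose also that there is no splitting $\alpha=\beta+\gamma$ with
\begin{equation}\label{eq:bad}
\beta,\gamma>0,\quad\chi(\beta)=\chi(\gamma)=1,\quad
\langle\beta,\beta\rangle\geq0,\quad\langle\gamma,\gamma\rangle=0,\quad
\langle\alpha,\gamma\rangle\leq1.
\end{equation}
Then there are $F$ and $G$ in the first two classes with $FG$ in the third.
\end{lemma}
\begin{proof}
By summation by parts, $\langle\alpha,\gamma\rangle$ is the linear combination of the coordinates of $\gamma$ with coefficients
\begin{equation}\label{eq:coef}
N-f_1-g_1-k_1,\qquad f_i-f_{i+1},\qquad g_j-g_{j+1},\qquad k_l-k_{l+1}.
\end{equation}
These are nonnegative, so $\alpha$ is a positive root.

We claim that $\langle\beta,\gamma\rangle\geq2$ whenever $\alpha=\beta+\gamma$ with $\beta,\gamma>0$ and $\chi(\beta)=\chi(\gamma)=1$. If $\langle\gamma,\gamma\rangle<0$, then $\langle\beta,\gamma\rangle=\langle\alpha,\gamma\rangle-\langle\gamma,\gamma\rangle\geq2$, and the case $\langle\beta,\beta\rangle<0$ is symmetric. If both self-products are positive, both are at least $2$, and the claim is the reverse Cauchy--Schwarz inequality for a Lorentzian form. Otherwise we may assume $\langle\gamma,\gamma\rangle=0\leq\langle\beta,\beta\rangle$, and then $\langle\beta,\gamma\rangle=\langle\alpha,\gamma\rangle\geq2$ by hypothesis.

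For a decomposition into $h\geq2$ positive roots with $\chi(\beta_i)=1$, the claim gives
\[
2p(\alpha)-2\sum_ip(\beta_i)=2-2h+\sum_i\langle\beta_i,\alpha-\beta_i\rangle\geq2.
\]
The theorem quoted above now applies.
\end{proof}

The next lemma is the main step. It leaves four parameters free, which will be spent on the invariant factors of small degree. Its case distinction is guided by Crawley-Boevey's analysis of the fundamental region \cite{CB}, although no result of that paper is needed.

\begin{lemma}[Invariant factors of degree at least five]\label{lem:large}
Let $\theta_1,\dots,\theta_4\neq0$, and for $s\neq0$ put
\[
q_s(t):=(t-s)\prod_{j=1}^4(t-\theta_j/s).
\]
If $K$ is nonsingular and all its nonconstant invariant factors have degree at least five, then $K$ admits $q_s$ for at least six values of $s$.
\end{lemma}
\begin{proof}
Let $K$ have $\nu$ nonconstant invariant factors and order $5\nu+r$. If $r=0$, these factors are equal, and by taking direct sums we may assume $\nu=1$. Put
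\[
\theta_0=\theta_1\theta_2/s^2,\qquad
k_0=\begin{cases}\nu,&r\neq1,\\\nu-1,&r=1,\end{cases}\qquad N=5\nu+r+k_0.
\]
Insert $(\theta_0,k_0)$ in the sixth position of a list for $K$, or insert nothing if $k_0=0$. The first five weights equal $\nu$, so the result is again a list. It represents a matrix $K'$ of order $N$, obtained by multiplying the $k_0$ largest invariant factors of $K$ by $z-\theta_0$. For any polynomial $\pi$, the kernel of $\mathbb{C}[z]/((z-\theta_0)\pi)\to\mathbb{C}[z]/(\pi)$ is annihilated by $z-\theta_0$. Hence $K$ is similar to the map induced by $K'$ on the quotient by a subspace of $\ker(K'-\theta_0I)$.

Take the list of $K'$ as the third list, and take the first two to be
\[
(\theta_1/s,f_1),\ (\theta_2/s,f_2)\qquad\text{and}\qquad
(s,g_1),\ (\theta_3/s,g_2),\ (\theta_4/s,g_3),
\]
where $f$ and $g$ divide $N$ as evenly as possible. By Lemma~\ref{lem:prod}, it suffices to verify the hypotheses of Lemma~\ref{lem:crit} for six values of $s$.

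If $r\leq1$, then $f_1+g_1+k_1=6\nu=N$. If $r\geq2$, then $N=6\nu+r$, and $f_1+g_1+k_1\leq N$ because $\lceil r/2\rceil+\lceil r/3\rceil\leq(5r+7)/6<r+1$. Counting powers of $s$ gives
\[
\chi(\alpha)=c\,s^{-2d},\qquad d:=N-g_1-k_0\geq3\nu,
\]
with $c\neq0$ independent of $s$. Thus $\chi(\alpha)=1$ has $2d\geq6$ solutions.

It remains to exclude \eqref{eq:bad}. Let $\gamma=(f',g',k')>0$ be any vector with $\langle\gamma,\gamma\rangle\geq0$, and let $N'=N(\gamma)$. This inequality can be written as
\begin{equation}\label{eq:dev}
\sum_{i=1}^2\Bigl(f'_i-\frac{N'}2\Bigr)^2+\sum_{j=1}^3\Bigl(g'_j-\frac{N'}3\Bigr)^2+\sum_l(k'_l)^2\leq\frac{(N')^2}6 .
\end{equation}
Since $\gamma\neq0$ and $\sum_l(k'_l)^2\geq N'$, we get $N'\geq6$. In each of the first two sums the deviations add up to zero, so any one deviation $x$ satisfies $\frac32x^2\leq(N')^2/6-N'$. Hence $|x|<N'/3-1$, and every entry of $f'$ and $g'$ is at least $2$. There are three cases.

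\emph{Case 1: $r\leq1$ and $\nu=1$.} Here $N=6$, whereas \eqref{eq:bad} would require $N(\beta)\geq6$ and $N(\gamma)\geq6$.

\emph{Case 2: $r\geq2$.} For $\gamma$ as in \eqref{eq:bad}, the coordinates $N'$, $f'_2$, $g'_2+g'_3$ and $g'_3$ are at least $2$. Their coefficients in \eqref{eq:coef} add up to the integer $N-f_2-g_3-\nu\geq r/6>0$. So $\langle\alpha,\gamma\rangle\geq2$, contrary to \eqref{eq:bad}.

\emph{Case 3: $r=1$ and $\nu\geq2$.} Now $k=(\nu,\nu,\nu,\nu,\nu,\nu-1,1)$ and $d=3\nu+1$. The last entry of $k$ is a coordinate, so in \eqref{eq:bad} one of $\beta,\gamma$ has $k'_7=0$. For that vector $\sum_l(k'_l)^2\geq(N')^2/6$, and \eqref{eq:dev} forces it to equal $j\delta$, where
\[
\delta=\bigl((3,3),(2,2,2),(1,1,1,1,1,1,0)\bigr),\qquad1\leq j\leq\nu.
\]
Thus \eqref{eq:bad} implies $\chi(\delta)^j=1$ for such a $j$. We have $\chi(\delta)=c's^{-6}$ with $c'\neq0$ independent of $s$, and $\gcd(3,d)=1$. On the solutions of $\chi(\alpha)=1$, the number $\chi(\delta)$ therefore takes $d$ values with equally spaced arguments, each for two values of $s$. Since $d>3\nu$, at least three of these arguments lie in $(0,2\pi/\nu)$. For the corresponding six values of $s$, we have $\chi(\delta)^j\neq1$ for $1\leq j\leq\nu$.
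\end{proof}

\begin{lemma}[Four nonzero roots do not suffice]\label{lem:lower}
Let $Q(t)=t^2I-tM+K$, and let $j\geq0$ be the order of the zero of $\det Q$ at $0$. Let $\kappa_1,\dots,\kappa_h$ be the distinct nonzero eigenvalues of $K$. Suppose that $h\geq6$, that the products $\kappa_i\kappa_l$ with $i\leq l$ are all different, and that each $\kappa_i$ has geometric multiplicity greater than $j+\dim\ker K$. Then the orders of the nonzero poles of $Q^{-1}$ add up to at least five.
\end{lemma}
\begin{proof}
Otherwise there is a polynomial
\[
q(t)=\prod_{a=1}^4(t-t_a)=t^4-c_1t^3+c_2t^2-c_3t+c_4,\qquad c_4\neq0,
\]
such that $qQ^{-1}$ has no finite pole except possibly $0$. At most one unordered pair of eigenvalues of $K$ has product $c_4$. So there are at least four nonzero eigenvalues $\kappa$ for which $\kappa':=c_4/\kappa$ is not an eigenvalue. Fix one of them.

By the Smith form, $Q$ has a cokernel of dimension $j$ on vectors of power series at $0$. The constant vectors $v$ for which $Q^{-1}v$ is analytic at $0$ therefore form a subspace of codimension at most $j$. For such $v$ we can write $qQ^{-1}v=t^2v+tv_1+v_0$, with $v_0,v_1$ linear in $v$. Multiplying by $Q$ and comparing coefficients gives
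\[
v_1=Mv-c_1v,\qquad Kv_1=Mv_0-c_3v,\qquad Kv_0=c_4v.
\]
If also $Kv=\kappa v$, then $v_0-\kappa'v\in\ker K$. By the multiplicity assumption, there is such an eigenvector $v\neq0$ with $v_0=\kappa'v$. The first two equations then give $(K-\kappa'I)v_1=(\kappa'c_1-c_3)v$. Hence $v_1$ is a multiple of $v$, and $Mv=\tau v$ for a scalar $\tau$. It follows that $t^2-\tau t+\kappa$ divides $q$, so $\kappa=t_at_b$ for some $a\neq b$.

There are only three ways to split $\{1,2,3,4\}$ into two pairs. Two of our four eigenvalues must therefore belong to complementary pairs. Their product is $c_4$, contrary to their choice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Up to similarity, write $K=K_0\oplus K_1\oplus K_2$, where some summands may be absent. Here $K_0$ is nilpotent, while $K_1$ and $K_2$ collect the invariant factors of the nonsingular part of degree at most four and at least five, respectively.

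The minimal polynomial of $K_1$ divides $\prod_{j=1}^4(z-\theta_j)$ for some nonzero $\theta_j$. By Lemma~\ref{lem:prod}, $K_1=(sI)(K_1/s)$ admits $q_s$ for every $s\neq0$. By Lemma~\ref{lem:nil}, $K_0$ admits $tq_s$ for every $s\neq0$. By Lemma~\ref{lem:large}, $K_2$ admits $q_s$ for some nonzero $s\notin\{1,\theta_1,\dots,\theta_4\}$.

We obtain an $M$ such that $tq_s(t)Q(t)^{-1}$ is a polynomial, with $q_s(0)q_s(1)\neq0$. In particular, $X=S_{22}Q(1)$ is nonsingular. By \eqref{eq:res}, $t^2q_s(t)$ annihilates $Z$, which proves item 1.

Let $R_0$ be the residue of $Q^{-1}$ at $0$, where it has at most a simple pole. Then $KR_0=R_0K=\mathbf{0}$, and the coefficient of $t^{-2}$ in \eqref{eq:res} is $\diag(BR_0C,\mathbf{0})$. If $\rank K=\rank B$, then $K$ and $B$ have the same kernel, so $BR_0=\mathbf{0}$. If $\rank K=\rank C$, then $K$ and $C$ have the same range, so $R_0C=\mathbf{0}$. In either case $tq_s(t)$ annihilates $Z$, which proves item 2. In item 3, $Z$ is nonsingular, so $q_s(Z)=\mathbf{0}$.

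\emph{Sharpness of five and six.} Let $n\geq m\geq6$. Consider the condition that the $m$ eigenvalues of $K$ are nonzero and their products $\kappa_i\kappa_l$, $i\leq l$, are all different. It expresses the nonvanishing of a rational function of the entries of $A$. It holds for the SPD matrix of Example~\ref{ex:primes}, and hence for almost all real or complex $A$. For such $A$, item 2 applies, and so does item 3 if $n=m$. For every $X$, Lemma~\ref{lem:lower} with $j=0$ shows that the nonzero eigenvalues of $Z$ contribute at least five to $\mu(A,X)$. If $n>m$, then $0$ is a further eigenvalue.

\emph{Sharpness of seven.} Let $\Lambda=\diag(2,3,5,7,11,13)\otimes I_7$, and set
\[
B=\Lambda\oplus\begin{bmatrix}1\\0\end{bmatrix},\qquad
C=\Lambda\oplus\begin{bmatrix}0&1\end{bmatrix},\qquad
A=\begin{bmatrix}I&B\\C&I+CB\end{bmatrix}.
\]
Then $n=44$, $m=43$, $S_{22}=I$ and $K=(-\Lambda^2)\oplus[0]$. Fix any $X$, and let $j\geq1$ be the order of the zero of $\det Q$ at $0$. Since $B$ is injective, $\ker Z=\ker C\times\{\mathbf{0}\}$ has dimension one. By Proposition~\ref{prop:red}, $Z$ has a single Jordan block at $0$, of size $j+1$. If $j\geq6$, this already gives $\mu(A,X)\geq7$. If $j\leq5$, then Lemma~\ref{lem:lower} applies and gives $\mu(A,X)\geq(j+1)+5\geq7$.
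\end{proof}

\section{Application to symmetric systems}\label{sec:sym}

\subsection{Positive definite preconditioners}

Now let $A$ be real symmetric, with $A_{11}$ SPD and $S_{22}$ positive or negative definite. This covers SPD matrices, and also nonsingular saddle-point matrices with $A_{11}$ SPD and $A_{22}$ negative semidefinite. Theorem~\ref{thm:main} gives $\mu(A)\leq6$, but MINRES needs $X$ to be SPD. For such $X$, the matrix $D_X^{-1}A$ is diagonalizable and $\mu(A,X)$ is its number of distinct eigenvalues.

\begin{theorem}[The cost of symmetry]\label{thm:sym}\leavevmode
\begin{enumerate}
\item If $A$ is real symmetric, $A_{11}$ is SPD and $S_{22}$ is definite, then some SPD $X$ satisfies $\mu(A,X)\leq2\lfloor\log_2m\rfloor+3$.
\item For all $n>m\geq1$, there is an SPD $A$ such that $\mu(A,X)\geq\log_2(m+1)+2$ for every nonsingular real symmetric $X$.
\end{enumerate}
\end{theorem}

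In the matrix constructed for item 2, $K$ has distinct eigenvalues, so Example~\ref{ex:explicit} supplies a real $X$ with $\mu(A,X)\leq6$. The growth is therefore caused by symmetry and not by real arithmetic.

\subsection{Proof of the logarithmic bounds}

Put $H=A_{12}^TA_{11}^{-1}A_{12}$. A simultaneous congruence of $A$ and $D_X$ in the second block preserves $\mu(A,X)$, so we may assume $S_{22}=\sigma I$ with $\sigma=\pm1$. Then \eqref{eq:defs} gives
\[
T(t):=\sigma t^{-1}Q(t)=\sigma tI+E-t^{-1}H,\qquad E:=X+H-\sigma I.
\]

\begin{lemma}[Scalar pivots]\label{lem:piv}
Let $H=L\Delta L^T$, where $L$ is real unit block lower triangular and $\Delta=\diag(d_1I_{m_1},\dots,d_\ell I_{m_\ell})$, with $d_i>0$ and $m_i\geq0$. For all sufficiently small $\varepsilon>0$, there is a real symmetric $E\succeq(2\varepsilon)^{-1}I$ such that every root of $\det Q$ is one of the numbers $-\sigma\varepsilon^{-i}$, $d_i\varepsilon^i$, with $1\leq i\leq\ell$.
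\end{lemma}
\begin{proof}
Suppose that a nonscalar block-diagonal symmetric matrix commutes with $H$. Its eigenspaces split $H$ into smaller matrices with the same pivot values $d_i$, and the result follows by induction on the order. We may therefore assume that there is no such matrix.

Take as unknowns symmetric blocks $E_j$ near $I_{m_j}$, an orthogonal $O$ near $I$, and a scalar $\rho$ near $1$. Write $H_O=O^THO$ and $\widehat T(t)=\sigma tI+\diag_j(\varepsilon^{-j}E_j)-t^{-1}H_O$. Let $\Phi_i$ and $\Psi_i$ be the Schur complements onto block $i$ of the symmetric matrices
\begin{align*}
\varepsilon^i\widehat T(-\sigma\varepsilon^{-i})&=\diag_j(\varepsilon^{i-j}E_j)-I+\sigma\varepsilon^{2i}H_O,\\
\varepsilon^i\widehat T(\rho d_i\varepsilon^i)&=\diag_j(\varepsilon^{i-j}E_j)+\sigma\rho d_i\varepsilon^{2i}I-(\rho d_i)^{-1}H_O.
\end{align*}
Multiplying each block row $j>i$ by $\varepsilon^{j-i}$ does not change these Schur complements. After this scaling, all entries are polynomials in $\varepsilon$. At $\varepsilon=0$, a row $j>i$ contains only the diagonal block $E_j$, and the submatrix being eliminated is nonsingular. Thus $\Phi_i$ and $\Psi_i$ extend smoothly to $\varepsilon=0$, where
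\[
\Phi_i=E_i-I,\qquad\Psi_i=E_i-(\rho d_i)^{-1}\Delta_i(O),
\]
and $\Delta_i(O)$ is the $i$th block pivot of $H_O$. All of these vanish at $E_j=I$, $O=I$, $\rho=1$.

We claim that at this point the derivative of $(\Phi_i,\Psi_i)_i$ with respect to the unknowns is onto. For $\dot O=\Omega$ skew-symmetric, differentiating the factorization shows that $\dot\Delta$ is the block-diagonal part of $L^{-1}(H\Omega-\Omega H)L^{-T}$. We must show that the matrices $\dot\Delta-\dot\rho\Delta$ fill the space of block-diagonal symmetric matrices.

Let $W$ in that space be orthogonal to all of them. Then $\tr(\Delta W)=0$, and $Y=L^{-T}WL^{-1}$ commutes with $H$. The matrix $HY=L\Delta WL^{-1}$ is then both symmetric and block lower triangular, so it equals its block-diagonal part $\Delta W$. It commutes with $H$, so it is scalar, and it has trace zero. Hence $W=\mathbf{0}$, which proves the claim.

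By the implicit function theorem, the equations $\Phi_i=\Psi_i=\mathbf{0}$ have solutions for small $\varepsilon$, tending to the point above as $\varepsilon\to0$. The $2\ell$ numbers $-\sigma\varepsilon^{-i}$ and $\rho d_i\varepsilon^i$ are distinct, and $\widehat T$ has nullity $m_i$ at each. They account for all roots of the monic polynomial $\det(\sigma t\widehat T(t))$, which has degree $2\sum_im_i$ and constant term $\det(-\sigma H)=\prod_i(-\sigma d_i)^{m_i}$. Comparing this with the product of the roots gives $\rho=1$. Finally, take $E=O\diag_j(\varepsilon^{-j}E_j)O^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\emph{Item 1.} Suppose first that $H$ is SPD, and let $d_1$ be a median eigenvalue. We use the eigenvector pairing known from higher-rank numerical ranges \cite{CKZ}. In an ordered orthonormal eigenbasis, the span of vectors $i$ and $m+1-i$ contains a unit vector with Rayleigh quotient $d_1$. These $\lceil m/2\rceil$ unit vectors span a subspace on which $H$ compresses to $d_1I$. Take it as the first block, and repeat with the Schur complement, which has order $\lfloor m/2\rfloor$. This gives an orthonormal basis in which Lemma~\ref{lem:piv} applies with $\ell=\lfloor\log_2m\rfloor+1$.

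If $H$ is singular, do this on its range, and take $E=\varepsilon^{-1}I$ on its kernel. The kernel contributes only the roots $0$ and $-\sigma\varepsilon^{-1}$. For small $\varepsilon$, the matrix $X=E-H+\sigma I$ is SPD, and $Z$ has at most $2\lfloor\log_2m\rfloor+3$ distinct eigenvalues, including $0$.

\emph{Item 2.} Put $\eta_j=(2m^2)^{-j}$ for $j\geq1$. Define $A$ as in Example~\ref{ex:primes}, but with $\Lambda^2=H=\diag(e^{\eta_1},\dots,e^{\eta_m})$. Then $\sigma=1$. Fix a nonsingular symmetric $X$. The matrix functions
\[
T(e^x)=E+e^xI-e^{-x}H,\qquad T(-e^{-y})=E-e^{-y}I+e^yH
\]
increase strictly from negative definite to positive definite as $x$ and $y$ run over $\mathbb{R}$. Let $x_i$ and $y_i$ be the points where their $i$th smallest eigenvalues vanish. Both sequences are nonincreasing, and the $e^{x_i}$ and $-e^{-y_i}$ are the $2m$ roots of $\det Q$. Taking the product of the roots, and subtracting the two matrices, we find
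\begin{gather}
\sum_i(x_i-y_i)=\log\det H,\label{eq:trace}\\
T(e^x)-T(-e^{-y})=(e^{-x}+e^y)(e^{x-y}I-H).\label{eq:diff}
\end{gather}

We need two inequalities:
\begin{equation}\label{eq:WL}
x_{i+j-1}-y_i\leq\eta_j,\qquad
\sum_{i\notin\mathcal{I}}(x_i-y_i)\geq\eta_{k+1}\quad\text{if }|\mathcal{I}|=k<m.
\end{equation}
If the first failed, then \eqref{eq:diff} with $x=x_{i+j-1}$ and $y=y_i$ would have a positive $j$th smallest eigenvalue. By Weyl's inequality, the $(i+j-1)$st smallest eigenvalue of $T(e^x)$ would be positive, whereas it is zero.

For the second, we adapt the proof of Lidskii's inequality by Li and Mathias \cite{LM}. The definitions of $x_i,y_i$ and the identities \eqref{eq:trace} and \eqref{eq:diff} are valid for any SPD $H$. With $E$ fixed, increasing $H$ cannot decrease $x_i$ or increase $y_i$. For $H=e^\eta I$, \eqref{eq:diff} gives $x_i-y_i=\eta$. Now raise the last $m-k$ diagonal entries of our $H$ to $e^{\eta_{k+1}}$. Each new difference is at least the old one and at least $\eta_{k+1}$, and the new differences add up to $\eta_1+\dots+\eta_k+(m-k)\eta_{k+1}$. Hence $\sum_{i\in\mathcal{I}}(x_i-y_i)\leq\eta_1+\dots+\eta_k$, and \eqref{eq:trace} completes the proof of \eqref{eq:WL}.

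Let $\det Q$ have $d\leq2m$ distinct roots. The points $x_i,y_i$ cut out at most $d-1$ bounded open intervals of the real line, which we call gaps. For a gap $\omega$, the set $\mathcal{I}_\omega=\{i:\omega\subset(y_i,x_i)\}$ consists of consecutive integers. If it has $j\geq1$ elements, the first inequality in \eqref{eq:WL} shows that $\omega$ has length at most $\eta_j$.

Start with $\mathcal{I}=\emptyset$. As long as $k=|\mathcal{I}|<m$, the second inequality gives an $i\notin\mathcal{I}$ with $x_i-y_i\geq\eta_{k+1}/m$. So $(y_i,x_i)$ contains a gap $\omega$ longer than $\eta_{k+1}/(2m^2)=\eta_{k+2}$, and $|\mathcal{I}_\omega|\leq k+1$. Replace $\mathcal{I}$ by the strictly larger set $\mathcal{I}\cup\mathcal{I}_\omega$, which has at most $2k+1$ elements. No gap is used twice, so $m\leq2^{d-1}-1$. Since $n>m$, the matrix $Z$ also has the eigenvalue $0$, and $\mu(A,X)\geq d+1\geq\log_2(m+1)+2$.
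\end{proof}

\section{Conclusions}

A block-diagonal preconditioner that keeps $A_{11}$ can always terminate in a bounded number of iterations, provided the Schur complement is replaced. The optimal worst-case count depends on which blocks $X$ are allowed. It is at least $m$ if $S_{22}^{-1}X$ must commute with $S_{22}^{-1}A_{22}$. It is of order $\log m$ for SPD $X$ and the symmetric matrices of Section~\ref{sec:sym}. It is exactly seven for unrestricted complex $X$.

These results concern ideal preconditioners in exact arithmetic. The blocks constructed here are generally dense, and we have not bounded their cost or conditioning. We also leave open whether a real $X$ achieves seven iterations for every real $A$, and the factor of two between the bounds of Theorem~\ref{thm:sym}.

\end{document}
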